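\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{example}{\bf Example}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\begin{document}

\begin{center}
{\LARGE\bf Exact Channel Capacity by Polynomially Many\\[2mm]
Projections and Linear Programs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the exact calculation of the capacity of a discrete memoryless channel with $m$ inputs and $n$ outputs. Nakagawa, Watabe and Sabu proposed to do this by projections onto affine subspaces, guided by the problem of smallest enclosing circle. For rows in general position, they justified the method when $m\le4$ and for one special pattern of signs. We give a deterministic algorithm for every real channel matrix. It finds the capacity, and input and output distributions that achieve it, with a number of projections, linear programs and elementary operations bounded by a polynomial in $m$ and $n$ alone. Real arithmetic, $\exp$, $\log$ and the projections are taken to be exact. No general position, nondegeneracy or lower bound on the probabilities is assumed. Hence a strongly polynomial real-number algorithm for linear programming gives a strongly polynomial projection algorithm for channel capacity. The former is the object of Smale's ninth problem, whose solution was announced in 2026. Conversely, we reduce linear feasibility to channel capacity.
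\end{abstract}

\section{Introduction}
The output distribution that achieves the capacity of a discrete memoryless channel is the center of the smallest Kullback-Leibler ball containing the rows of the channel matrix. If we know which input symbols have positive probability, this center is obtained by one projection onto an affine subspace. The difficulty of an exact calculation is to find these symbols among exponentially many candidate sets.

Nakagawa, Watabe and Sabu \cite{nws} approached this difficulty through the smallest enclosing circle in the Euclidean space. Their idea was that a Euclidean algorithm carries over to channels if it uses only properties shared by the two geometries. They left open the construction of an algorithm for an arbitrary number of input symbols, and its extension to the capacity constraint function and the rate distortion function.

In this paper, we show that \emph{every} exact algorithm for the barycentric coordinate of the Euclidean center carries over, whatever properties it uses. It is called as a subroutine, together with exact projections, a number of times that is polynomial in the alphabet sizes and independent of the entries of the matrix.

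First we prove that rational functions of moderate degree, evaluated at one point, take values on only a few doubly exponential scales. Then we treat the Euclidean problem and reduce it to linear programming. Next we solve the channel problem when a good guess of the solution is available. Based on this, we treat an arbitrary channel matrix and the capacity constraint function. Finally we prove a converse.

\subsection{Related Works}
Methods for the channel capacity are either approximate or exact. The iteration of Arimoto \cite{ari} and Blahut \cite{bla}, and later methods such as \cite{sut}, are approximate. No accuracy fixed in advance tells us whether an input probability is zero or merely small.

Exact methods begin with Muroga \cite{mur}, whose equations may have to be solved for exponentially many sets of symbols. Hayashi \cite{hay} gives a formula without iteration under conditions on the channel. The algorithm of \cite{nws} is proved correct for rows in general position, when $m\le4$ or when only one barycentric coordinate is negative at each step. Its extension to other channels is a heuristic. Nielsen and Nock \cite{nie} extended a randomized Euclidean algorithm to divergences, and G\"artner's abstract method \cite{gae} has subexponential expected running time. We know of no published exact method whose total number of steps is polynomial in $m$ and $n$.

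The closest results belong to optimization theory. Tardos \cite{tar} solved linear programs in a number of steps depending only on the constraint matrix. V\'egh \cite{veg} gave a strongly polynomial algorithm for a class of separable convex flow problems, assuming, as we do, subroutines for the nonlinear equations. Cui, Li and Miao \cite{cui} extended Tardos's theorem to separable quadratic objectives. Our objective is not quadratic and our matrix is an arbitrary real stochastic matrix. De Loera, Haddock and Rademacher \cite{del} reduced linear programming to the Euclidean nearest point problem, and our converse is a counterpart for channels.

We use several known ideas. Lemma \ref{lem:scale} is a quantitative form of the fact that more than $p$ rational functions of $p$ variables are algebraically dependent, proved by the pigeonhole argument of Siegel's lemma. It plays the role that Goemans's lemma plays in Radzik's analysis of Newton's method \cite{rad}. Section \ref{sec:euclid} uses steps of Frank and Wolfe \cite{fw} and coordinatewise upper bounds as in \cite{all}. We include that section because the main theorem needs it, and claim no priority for it. Quadratic convergence of constrained Newton steps \cite{lee} and path following \cite{nes} are standard. Our contribution is exact termination for all channels, with a bound depending only on the dimensions.

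\subsection{Channel matrix and channel capacity}
Let $\Phi$ be an $m\times n$ matrix whose rows $P^1,\dots,P^m$ are probability vectors. Zero entries are allowed. We delete the zero columns and assume $m,n\ge2$. Let $\bar\Delta^m$ be the set of input distributions, and $\Delta^n$ the set of output distributions with positive components. With $H$ denoting entropy in natural logarithms, the capacity is
\begin{align}
C=\max_{\lambda\in\bar\Delta^m}\Big\{H(\lambda\Phi)-\sum_{i=1}^m\lambda_iH(P^i)\Big\}.
\end{align}
All maximizers $\lambda^\ast$ give the same output distribution $Q^\ast=\lambda^\ast\Phi$.

Products, quotients, logarithms and inequalities of vectors are componentwise. We write $\la\cdot,\cdot\ra$ for the usual inner product, and $w_{\min}$ for the least component of $w$.

Let $L\neq\emptyset$ be the intersection of $\Delta^n$ with the affine hull of finitely many probability vectors. The \emph{projection} $\pi(Q'|L)$ of $Q'\in\Delta^n$ minimizes the divergence $D(Q\|Q')=\la Q,\log Q-\log Q'\ra$ over $Q\in L$. It is the unique $Q\in L$ such that $\log Q-\log Q'$ is orthogonal to all differences of points of $L$ \cite{ama}.

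\subsection{Model of computation and main result}
We compute with exact real numbers. An \emph{elementary operation} is an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$. As in \cite{nws}, a projection is one step. It solves a system of smooth equations and makes no choice of symbols. We count linear programs separately, and assume that they return an optimal vertex. We make no claim about bit complexity.

\medskip
\noindent{\bf Main Theorem:} {\it There is a deterministic algorithm that, for every real $m\times n$ channel matrix, calculates $C$, $Q^\ast$ and a capacity achieving input distribution exactly in the above model. It uses $O(m^4n^{3/2}\log m\log n)$ projections. The number of elementary operations, and the number and dimensions of the linear programs, are bounded by polynomials in $m$ and $n$.}

\medskip
\noindent{\bf Corollary:} {\it Suppose that feasibility of a system of real linear inequalities can be decided with a number of arithmetic operations and comparisons polynomial in its dimensions. Then polynomially many projections and elementary operations suffice in the Main Theorem.}

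\medskip
Indeed, an optimal vertex is found from feasibility tests on the joint primal and dual system, by turning its inequalities into equalities one at a time. The hypothesis of the Corollary is the positive answer to Smale's ninth problem \cite{sma}. According to \cite{lp}, which gives an explicit operation bound, that problem was resolved by OpenAI in 2026. We have not verified these algorithms, and the Corollary needs them for real data. The Main Theorem does not depend on them.

\section{Scales of rational functions}
Fix $x\in\mathbb R^p$ and an integer $K\ge2$. A real number is \emph{$K$-simple over $x$} if it equals $F(x)/F'(x)$, where $F$ and $F'$ are integer polynomials of degree at most $K$, each with sum of absolute values of the coefficients at most $2^K$. A \emph{scale} is an interval $[2^j,2^{j+1})$ with $j=1,2,\dots$.

\begin{lemma}\label{lem:scale}
As $f$ ranges over the positive $K$-simple numbers over $x$, the values $|\log f|$ meet only $O(p^2\log(pK))$ scales. The bound is independent of $x$.
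\end{lemma}
\pf Put $r=p+2$, and let $M$ be the least power of two with $M\ge(rK)^{p+2}$. Suppose more than $r\log_2(4M)$ scales are met. Then we can choose $f_k=F_k(x)/F'_k(x)$, $k=1,\dots,r$, so that $\ell_k=|\log f_k|$ satisfies $\ell_1\ge2$ and $\ell_{k+1}\ge2M\ell_k$.

Take distinct $e,e'\in\{0,\dots,M-1\}^r$, and let $k$ be the last position where they differ. Then
\begin{align*}
\Big|\sum_l(e_l-e'_l)\log f_l\Big|\ge\ell_k-(M-1)\sum_{l<k}\ell_l\ge\ell_k/2\ge1.
\end{align*}
So any two of the $M^r$ numbers $\prod_kf_k^{e_k}$ differ by a factor greater than $2$, and their $2^{M^r}$ subset sums are distinct. Clearing denominators, the subset sums of the polynomials $\prod_kF_k^{e_k}(F'_k)^{M-1-e_k}$ are also distinct.

These sums have degree less than $rKM$, and coefficients of absolute value at most $M^r2^{rK(M-1)}$. Each is therefore described by at most $(rKM)^p$ coefficients, each having at most $2^{2rKM}$ possible values. Hence $M^{p+2}\le2(rKM)^{p+1}$, that is, $M\le2(rK)^{p+1}$. This contradicts the choice of $M$.\qed

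We apply Lemma \ref{lem:scale} three times. Each time $p=O(m^2)$, and the numbers are ratios of expressions of bounded degree in the components of $x$ and in solutions of linear systems of order $O(m)$. By Cramer's rule, they are $K$-simple with $K=O(m^2)$. We call such numbers just \emph{simple}, and denote by
\begin{align}
\Lambda=O(m^4\log m)
\end{align}
a common bound for the number of scales. The point $x$ occurs only in the analysis, so it may contain quantities unknown to the algorithm.

\section{Problem of smallest enclosing circle in the Euclidean space}\label{sec:euclid}
Given points $X^1,\dots,X^m$ and real numbers $c_1,\dots,c_m$, the \emph{Euclidean problem} is to minimize
\begin{align}\label{eqn:q}
q(\lambda)=\frac12\Big\|\sum_i\lambda_iX^i\Big\|^2+\sum_i\lambda_ic_i,\qquad\lambda\in\bar\Delta^m.
\end{align}
For $c_i=-\|X^i\|^2/2$, a minimizer is a barycentric coordinate of the center of the smallest enclosing circle \cite{nws}. The general case reduces to this one. Choose $r_i$ so that $\|X^i\|^2+r_i^2+2c_i$ is independent of $i$, and take the $2m$ points $(X^i,\pm r_i)$. Their center has last coordinate zero by symmetry, so adding the weights of each pair gives a minimizer of (\ref{eqn:q}).

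\subsection{Gap and boxes}
After orthogonalization, we may assume $X^i\in\mathbb R^m$. Let $X$ be the matrix with rows $X^i$, let $G=X\,{}^t\!X$, and put
\begin{align*}
\mathcal F=\{z=(\lambda,v)\in\mathbb R^{2m}\mid\lambda\in\bar\Delta^m,\ v=\lambda G+c-\nu\mathbf 1\ge0\text{ for some }\nu\in\mathbb R\}.
\end{align*}
Define the \emph{gap} $g(z)=\la\lambda,v\ra$, and put $[z,z']=\la\lambda,v'\ra+\la\lambda',v\ra$. For $z,z'\in\mathcal F$,
\begin{align}\label{eqn:gap}
g(z)+g(z')-[z,z']=\|(\lambda-\lambda')X\|^2.
\end{align}
By the Kuhn-Tucker condition, the minimizers of $q$ correspond to the points of $\mathcal F$ with gap zero. Fix one such point $z^\ast$. A \emph{box of level $\mu$} is a positive vector $U\ge z^\ast$ with $U_iU_{m+i}=\mu$ for $i=1,\dots,m$. An initial box $U^0$ is given by $U^0_i=1$ and $U^0_{m+i}=\mu_0=1+2\max_{k,l}|G_{kl}+c_l|$.

\begin{lemma}\label{lem:fw}
Let $U$ be a box of level $\mu$, and let $z\in\mathcal F$ with $z\le U$. With $1024m^8$ linear programs, we can find a point of $\mathcal F$ whose gap is at most $\min\{g(z),\mu/(256m^7)\}$.
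\end{lemma}
\pf Let $z'$ minimize $[z,z']$ over $z'\in\mathcal F$, $z'\le U$. By (\ref{eqn:gap}), $[z,z']\le[z,z^\ast]\le g(z)$. Both $g(z)$ and $g(z'-z)$ are at most $m\mu$. Hence, for $\eta=g(z)/(2m\mu)\le1/2$,
\begin{align*}
g(z+\eta(z'-z))\le(1-\eta)g(z)+\eta^2m\mu=g(z)-\frac{g(z)^2}{4m\mu}.
\end{align*}
While the gap is positive, each repetition of this step increases $1/g$ by at least $1/(4m\mu)$.\qed

\begin{lemma}\label{lem:box}
Let $U$ be a box of level $\mu$, and let $z\in\mathcal F$ with $16m^3g(z)\le\mu$. With $2m+1$ linear programs, we can find a vertex $\hat z$ of $\mathcal F$ with $g(\hat z)\le4m^2g(z)$ and, if $g(\hat z)>0$, a box $U'\le U$ of level $\mu'=4m\,g(\hat z)$.
\end{lemma}
\pf Minimize $\sum_{k:z_k>0}z'_k/z_k$ over the face of $\mathcal F$ on which $z'_k=0$ whenever $z_k=0$. An optimal vertex satisfies $\hat z\le2mz$, so $\gamma=g(\hat z)\le4m^2g(z)$.

Consider the polytope of points $z'\in\mathcal F$ with
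\begin{align*}
z'\le U,\qquad[\hat z,z']\le\gamma,\qquad\|(\lambda'-\hat\lambda)X\|_\infty\le\sqrt\gamma.
\end{align*}
By (\ref{eqn:gap}), it contains $z^\ast$, and $g\le m\gamma$ on it. Let $V_k$ be the maximum of $z'_k$ over this polytope. The midpoint of maximizers for $i$ and $m+i$ shows that $V_iV_{m+i}\le4m\gamma=\mu'\le\mu$. Put $U'_i=\max\{V_i,\mu'/U_{m+i}\}$ and $U'_{m+i}=\mu'/U'_i$. Then $z^\ast\le V\le U'\le U$.\qed

\subsection{Algorithm for the Euclidean problem (AE)}
Start with $U^0$ and $Z_0=\{1,\dots,2m\}$. Round $t=1,2,\dots$ is as follows.
\begin{enumerate}
\item Minimize $\alpha$ subject to $z\in\mathcal F$, $z\le U^{t-1}$, and $z_k\le\alpha U^{t-1}_k$ for $k\in Z_{t-1}$.
\item Apply Lemma \ref{lem:fw} to the resulting $z$, and then apply Lemma \ref{lem:box}. If $g(\hat z)=0$, output $\hat z$. Otherwise call the new box $U^t$ and its level $\mu_t$.
\item Put $\ell_t=\log(\mu_{t-1}/\mu_t)$ and $Z_t=\{k\mid U^t_k\le e^{-\ell_t/2}U^{t-1}_k\}$.
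\end{enumerate}

\begin{theorem}\label{thm:euclid}
AE solves every Euclidean problem in $O(m\Lambda^2)$ rounds, and hence with polynomially many linear programs and elementary operations.
\end{theorem}
\pf By Lemmas \ref{lem:fw} and \ref{lem:box}, $\ell_t\ge\log(16m^4)\ge2$. For $t\ge2$, the number $\mu_{t-1}/\mu_t$ is the ratio of the gaps of two vertices, so it is simple over $(G,c)$. Thus these $\ell_t$ meet at most $\Lambda$ scales.

Suppose round $t+1$ does not stop, and let $\alpha$ be its value in step 1. The set $Z_t$ meets every pair $\{i,m+i\}$, so step 1 gives $g(z)\le m\alpha\mu_t$. Hence $0<\mu_{t+1}\le16m^4\alpha\mu_t$, and $\log(1/\alpha)\le2\ell_{t+1}$. Since $z^\ast\le U^t$ and $\alpha$ is minimal, some $k\in Z_t$ has $z^\ast_k\ge\alpha U^t_k$. For this $k$,
\begin{align}\label{eqn:charge}
0\le\log(U^t_k/z^\ast_k)\le2\ell_{t+1},\qquad\log(U^{t-1}_k/U^t_k)\ge\ell_t/2.
\end{align}

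Call $t\ge2$ \emph{slow} if $\ell_{t+1}<2\ell_t$, and charge it to this $k$ and to the scale $[2^j,2^{j+1})$ containing $\ell_t$. After the first charge to $(k,j)$, we have $\log(U_k/z^\ast_k)<2^{j+3}$ by (\ref{eqn:charge}). This quantity is nonnegative and never increases, and every later charge to $(k,j)$ decreases it by at least $2^{j-1}$. So each pair is charged at most 17 times, and there are at most $34m\Lambda$ slow rounds. At every other round $\ell_t$ at least doubles, which cannot happen $\Lambda$ times in succession.\qed

\section{Problem of channel capacity}\label{sec:local}
In this section, we obtain an exact solution from a good guess. We work with a family of problems that contains the capacity problem, since section \ref{sec:global} will move through this family.

\subsection{Channel with background}
Fix $h\in\mathbb R^m$. For a \emph{background} $\beta\ge0$ in $\mathbb R^n$, consider
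\begin{align}
\Pi(\beta):\qquad\text{minimize }\la y,\log y\ra+\la\lambda,h\ra,\quad y=\lambda\Phi+\beta,\quad\lambda\in\bar\Delta^m.
\end{align}
The capacity problem is $\Pi(0)$ with $h_i=H(P^i)$, but no property of $h$ will be used.

For $\theta\in\mathbb R^n$, put $\kappa_i(\theta)=\la\theta,P^i\ra+h_i$. We say that $\theta$ \emph{supports} $\lambda$ if $\kappa_i(\theta)=\min_k\kappa_k(\theta)$ whenever $\lambda_i>0$. We say that $\theta$ is \emph{flat} on a set $S$ of input symbols if $\kappa_i(\theta)$ is the same for all $i\in S$. Adding a constant to all components of $\theta$ changes neither property.

\begin{lemma}\label{lem:mono}
A distribution $\lambda$ solves $\Pi(\beta)$ if and only if $y>0$ and $\log y$ supports $\lambda$. The optimal $y=y(\beta)$ is unique. If $\theta$ supports $\lambda$ and $\theta'$ supports $\lambda'$, then
\begin{align}\label{eqn:mono}
\la\theta-\theta',\lambda\Phi-\lambda'\Phi\ra\le0.
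\end{align}
\end{lemma}
\pf If some $y_j=0$, the derivative toward the uniform input is $-\infty$, because $\Phi$ has no zero column. For $y>0$, the stated condition is the Kuhn-Tucker condition. Uniqueness follows from strict convexity in $y$. To get (\ref{eqn:mono}), add $\sum_i(\lambda_i-\lambda'_i)\kappa_i(\theta)\le0$ and $\sum_i(\lambda'_i-\lambda_i)\kappa_i(\theta')\le0$.\qed

Let $y=y(\beta)$. For a positive vector $w$, put $u=y/w-\mathbf 1$ and
\begin{align}
\varepsilon(w)=\Big(\sum_jw_ju_j^4\Big/w_{\min}\Big)^{1/2}.
\end{align}
We call $w$ a \emph{good guess} for $\Pi(\beta)$ if $\varepsilon(w)\le10^{-4}$. Then $|u_j|\le0.01$ for all $j$. We will often use the inequality
\begin{align}\label{eqn:log}
0\le\xi-\log(1+\xi)\le\xi^2\qquad(|\xi|\le1/2).
\end{align}

\subsection{Projection algorithm from a good guess (PG)}
\begin{enumerate}
\item Solve the Euclidean problem with $X^i=(P^i+\beta)/\sqrt w$ and $c_i=\kappa_i(\log w)$. Call the solution $\lambda^+$, and put $y^+=\lambda^+\Phi+\beta$ and $\theta^+=\log w+(y^+-w)/w$.
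\item If $y^+>0$ and $\log y^+$ supports $\lambda^+$, output $\lambda^+$ and $y^+$.
\item By Carath\'eodory's elimination, shrink the support of $\lambda^+$, keeping $y^+$ fixed, to a set $S$ whose rows are affinely independent. Let $L_S$ be the affine hull of the $P^i+\beta$, $i\in S$.
\item Put $\omega=1+\sum_j\beta_j$, and let $Q'\in\Delta^n$ be proportional to $\exp\theta^+$. Replace $w$ by $w'=\omega\,\pi(Q'|\,\omega^{-1}L_S\cap\Delta^n)$, and return to step 1.
\end{enumerate}

The Kuhn-Tucker condition of step 1 says that $\theta^+$ supports $\lambda^+$. So $\theta^+$ is flat on $S$, and $w'$ is the unique positive point of $L_S$ whose logarithm is flat on $S$. Note that the difference of two vectors flat on $S$ is orthogonal to all differences of points of $L_S$.

For the analysis, we use the Euclidean geometry at the unknown solution $y$. Define
\begin{align*}
(x,x')_y=\sum_j\frac{x_jx'_j}{y_jy_{\min}},\qquad\|x\|_y=(x,x)_y^{1/2},\qquad\vartheta(x)=\log y+\frac{x-y}{y}.
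\end{align*}
Then $|x_j|\le y_j\|x\|_y$, and $\la e,x\ra=y_{\min}(ye,x)_y$ for every $e\in\mathbb R^n$. There is a unique $\hat y\in L_S$ such that $\vartheta(\hat y)$ is flat on $S$, since this is the stationarity condition of a strictly convex quadratic function on $L_S$. Put $\delta(S)=\|\hat y-y\|_y$.

\begin{lemma}\label{lem:newton}
If $w$ is a good guess, then $\|y^+-y\|_y\le1.1\,\varepsilon(w)$ and $\delta(S)\le3\varepsilon(w)$.
\end{lemma}
\pf Write $\varepsilon=\varepsilon(w)$ and $r=u-\log(\mathbf 1+u)$. By (\ref{eqn:log}) and $0.99w\le y\le1.01w$, we have $\|yr\|_y\le1.02\,\varepsilon$. Since $\theta^+-\log y=(y^+-y)/w+r$, inequality (\ref{eqn:mono}) gives
\begin{align*}
0.99\|y^+-y\|_y^2\le\|yr\|_y\|y^+-y\|_y.
\end{align*}
This proves the first claim.

Next, $e=\theta^+-\vartheta(y^+)=r+u(y^+-y)/y$ satisfies $\|ye\|_y\le1.1\,\varepsilon$. Both $\theta^+$ and $\vartheta(\hat y)$ are flat on $S$, so $\la e+(y^+-\hat y)/y,\,y^+-\hat y\ra=0$. Hence $\|y^+-\hat y\|_y\le1.1\,\varepsilon$, and the triangle inequality gives the second claim.\qed

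\begin{lemma}\label{lem:proj}
If $\delta=\delta(S)\le3\cdot10^{-4}$, then step 4 is well defined and $\varepsilon(w')\le5\delta^2$.
\end{lemma}
\pf The set $L_S$ contains the positive point $\hat y$, so the projection exists. If $\delta=0$, then $y\in L_S$ and $\log y$ is flat on $S$, so $w'=y$.

Let $\delta>0$, and suppose $\|w'-\hat y\|_y>\delta$. Take $x$ on the segment from $\hat y$ to $w'$ with $\|x-\hat y\|_y=\delta$. By monotonicity of the logarithm and by flatness,
\begin{align}\label{eqn:seg}
\la\log x-\vartheta(\hat y),x-\hat y\ra\le\la\log w'-\vartheta(\hat y),x-\hat y\ra=0.
\end{align}
Since $\|x-y\|_y\le2\delta$, inequality (\ref{eqn:log}) gives $\|y(\vartheta(x)-\log x)\|_y\le4\delta^2$. So the left side of (\ref{eqn:seg}) is at least $y_{\min}(\delta^2-4\delta^3)>0$, a contradiction.

Therefore $\|w'-y\|_y\le2\delta$ and $w'\ge(1-2\delta)y$. For $u'=y/w'-\mathbf 1$, both $\max_j(u'_j)^2$ and $\sum_jw'_j(u'_j)^2/w'_{\min}$ are at most $4\delta^2/(1-2\delta)^2\le5\delta^2$. Their product bounds $\varepsilon(w')^2$.\qed

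The iterates depend transcendentally on the data, but their errors are controlled by $\delta(S)$, which depends only on the set $S$ and the fixed problem. This turns quadratic convergence into termination.

\begin{theorem}\label{thm:local}
From a good guess, PG solves $\Pi(\beta)$ exactly in at most $2\Lambda+2$ rounds.
\end{theorem}
\pf Let $\delta_t$ be the value of $\delta(S)$ in round $t$. By Lemmas \ref{lem:newton} and \ref{lem:proj}, all guesses are good, $\delta_t\le3\cdot10^{-4}$, and $\delta_{t+1}\le15\delta_t^2\le\delta_t^{3/2}$.

Put $G_{ik}=(P^i+\beta-y,P^k+\beta-y)_y$ and $b_i=\kappa_i(\log y)/y_{\min}$. The barycentric coordinate $\hat\lambda$ of $\hat y$ is determined by the nonsingular system
\begin{align*}
\sum_{k\in S}\hat\lambda_kG_{ki}+b_i=\nu\quad(i\in S),\qquad\sum_{k\in S}\hat\lambda_k=1,
\end{align*}
and $\delta(S)^2=\sum_{i,k\in S}\hat\lambda_i\hat\lambda_kG_{ik}$. Thus all the $\delta_t^2$ are simple over the single point $(G,b)$.

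While $\delta_t>0$, the numbers $|\log\delta_t^2|$ exceed $2$ and grow by a factor of at least $3/2$. Each scale contains at most two of them. Hence, unless PG has stopped, $\delta_t=0$ for some $t\le2\Lambda+1$. In the next round $w=y^+=y$ and $\theta^+=\log y$, so PG stops. Its output is optimal by Lemma \ref{lem:mono}.\qed

\section{Search for optimal solution for arbitrary channel matrix}\label{sec:global}
For a large background, a good guess is immediate. We will decrease the background to zero, using each exact solution to make the next guess. Write $Q^\ast=y(0)$. The following example shows why small changes are not enough.

\begin{example}{\rm
Let $P^1=(1,0,0)$, $P^2=(0,1,0)$ and $P^3=((1-\xi)/2,(1-\xi)/2,\xi)$, with small $\xi>0$. All three symbols have positive probability, and equating their divergences gives
\begin{align*}
Q^\ast_3=\xi\,Q^\ast_1\Big(\frac{1-\xi}2\Big)^{(1-\xi)/\xi}.
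\end{align*}
Decreasing the background by a fixed factor at each step would take about $1/\xi$ steps, up to a constant, to reach the size of $Q^\ast_3$.
}\end{example}

\subsection{Small changes of background}
\begin{lemma}\label{lem:small}
Let $y=y(\beta)$ and $0\le d\le\beta$. If $\sum_jd_j^2/y_j\le10^{-6}y_{\min}$, then $y$ is a good guess for $\Pi(\beta-d)$.
\end{lemma}
\pf Put $u=y(\beta-d)/y-\mathbf 1$. By (\ref{eqn:mono}), $\sum_j(y_ju_j+d_j)\log(1+u_j)\le0$. The number $(y_ju_j/2+d_j)\log(1+u_j)$ is negative only if $-2d_j/y_j<u_j<0$. It is then at least $-4d_j^2/y_j$, because $d_j/y_j\le10^{-3}$. Hence
\begin{align*}
\sum_jy_ju_j\log(1+u_j)\le8\sum_jd_j^2/y_j\le10^{-5}y_{\min}.
\end{align*}
All terms on the left are nonnegative. This forces $|u_j|\le1$, and in that range $u_j\log(1+u_j)\ge u_j^2/2$. So $\sum_jy_ju_j^2\le2\cdot10^{-5}y_{\min}$, which gives $\sum_jy_ju_j^4\le4\cdot10^{-10}y_{\min}$.\qed

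For a set $J$ of output symbols and $\mu>0$, the \emph{state} $(J,\mu)$ is the background with $\beta_j=0$ for $j\in J$ and $\beta_j=\mu$ otherwise.

\begin{lemma}\label{lem:compare}
The solution $y$ of any state $(J,\mu)$ satisfies, for all $j$,
\begin{align*}
y_j\le\max\{2Q^\ast_j,8n\mu\},\qquad Q^\ast_j\le\max\{2y_j,8n\mu\}.
\end{align*}
\end{lemma}
\pf Put $T_j=(y_j-\beta_j-Q^\ast_j)\log(y_j/Q^\ast_j)$. By (\ref{eqn:mono}), $\sum_jT_j\le0$. If $T_j<0$, then $Q^\ast_j<y_j<Q^\ast_j+\mu$, and since $y_j\ge\beta_j$ we get $T_j\ge-Q^\ast_j\log(1+\mu/Q^\ast_j)\ge-\mu$. Hence $T_j\le n\mu$ for all $j$. If either asserted bound failed, we would have $T_j>(4n-1)\mu\log2>n\mu$.\qed

Put $R=10^6n$. We call $(J,\mu)$ \emph{admissible} if $Q^\ast_j\ge R\mu/2$ for all $j\in J$. By Lemma \ref{lem:compare}, the solution of an admissible state satisfies
\begin{align}\label{eqn:adm}
R\mu/4\le Q^\ast_j/2\le y_j\le2Q^\ast_j\quad(j\in J),\qquad y_{\min}\ge\mu.
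\end{align}
We use two moves.
\begin{itemize}
\item \emph{Lowering}: replace $\mu$ by $(1-R^{-1/2})\mu$.
\item \emph{Release}: if some $j\notin J$ has $y_j\ge R\mu$, add one such $j$ to $J$.
\end{itemize}
Both preserve admissibility, the second by Lemma \ref{lem:compare}. In both, $\sum_jd_j^2/y_j\le n\mu/R=10^{-6}\mu$, so the old solution is a good guess for the new state by Lemma \ref{lem:small}.

Let $s^\ast=\sum_{j\notin J}Q^\ast_j$. If no release is available, then $Q^\ast_j\le2R\mu$ outside $J$ by Lemma \ref{lem:compare}. Thus
\begin{align}\label{eqn:release}
\text{either a release is available or }s^\ast\le R^2\mu.
\end{align}

\subsection{Large changes of background}
In this subsection, $(J,\mu)$ is an admissible state with solution $y$, and $0<s^\ast\le\mu/R^2$. We show that $\mu$ can be decreased almost to $s^\ast$ in one move, however small $s^\ast$ is.

\begin{lemma}\label{lem:jump}
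Let $R^2s^\ast\le\mu'\le\mu$. The vector $w$ with $w_j=y_j$ on $J$ and $w_j=\mu'$ outside $J$ is a good guess for $(J,\mu')$. Moreover,
\begin{align}\label{eqn:fourth}
\sum_{j\in J}y_j(Q^\ast_j/y_j-1)^4\le s^\ast.
\end{align}
\end{lemma}
\pf Let $y'$ solve $(J,\mu')$, and put $s'=\sum_{j\notin J}(y'_j-\mu')$. By (\ref{eqn:mono}),
\begin{align*}
\sum_{j\in J}(y'_j-Q^\ast_j)\log\frac{y'_j}{Q^\ast_j}+\sum_{j\notin J}(y'_j-\mu')\log\frac{y'_j}{Q^\ast_j}\le\sum_{j\notin J}Q^\ast_j\log\frac{y'_j}{Q^\ast_j}.
\end{align*}
Outside $J$, we have $Q^\ast_j\le s^\ast$, and $\mu'\le y'_j\le8n\mu'$ by Lemma \ref{lem:compare}. So the second sum is at least $s'\log(\mu'/s^\ast)$. Since $\sum_{j\notin J}Q^\ast_j\log Q^\ast_j\ge s^\ast\log(s^\ast/n)$, the right side is at most $s^\ast\log(8n^2\mu'/s^\ast)\le2s^\ast\log(\mu'/s^\ast)$. The first sum is nonnegative. Therefore $s'\le2s^\ast$, and the first sum is at most $2s^\ast\ell$, where $\ell=\log(\mu/s^\ast)$.

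On $J$, (\ref{eqn:adm}) for both states gives $\max\{y'_j,Q^\ast_j\}\le4y_j$. Using $(a-b)\log(a/b)\ge(a-b)^2/\max\{a,b\}$, we obtain $\sum_{j\in J}(y'_j-Q^\ast_j)^2/y_j\le8s^\ast\ell$. This holds also for $\mu'=\mu$, that is, with $y$ in place of $y'$. By the triangle inequality, $\sum_{j\in J}(x_j-y_j)^2/y_j\le32s^\ast\ell$ for both $x=Q^\ast$ and $x=y'$. Hence
\begin{align*}
\sum_{j\in J}y_j(x_j/y_j-1)^4\le\frac{(32s^\ast\ell)^2}{R\mu/4}=\frac{4096}{R}\,\ell^2e^{-\ell}s^\ast\le s^\ast.
\end{align*}
For $x=Q^\ast$, this is (\ref{eqn:fourth}). For $x=y'$, it bounds the part of $\sum_jw_j(y'_j/w_j-1)^4$ that comes from $J$. Outside $J$ we have $0\le y'_j/\mu'-1\le1$, so the remaining part is at most $s'$. As $w_{\min}=\mu'$, we get $\varepsilon(w)^2\le3s^\ast/\mu'\le10^{-8}$.\qed

To use Lemma \ref{lem:jump}, we must estimate $s^\ast$. Consider the Euclidean objective and the nonnegative linear function
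\begin{align*}
q(\lambda)&=\sum_{j\in J}\Big\{\frac{(\lambda\Phi)_j^2}{2y_j}+(\log y_j-1)(\lambda\Phi)_j\Big\}+\la\lambda,h\ra,\\
\sigma(\lambda)&=\sum_i\lambda_i\sigma_i,\qquad\sigma_i=\sum_{j\notin J}P^i_j.
\end{align*}
Let $\Gamma$ be the set of pairs $(t,\sigma(\lambda))$ such that $\lambda$ minimizes $q+t\sigma$ over $\bar\Delta^m$. Adding the two optimality inequalities shows that
\begin{align}\label{eqn:curve}
(t-t')(s-s')\le0\qquad\text{for }(t,s),(t',s')\in\Gamma.
\end{align}
A minimizer of $q+\sigma\log\sigma-\sigma$ has $\sigma>0$, and by the Kuhn-Tucker condition it gives a point $(\tau,e^\tau)\in\Gamma$. This \emph{crossing} $\tau$ is unique by (\ref{eqn:curve}).

\begin{lemma}\label{lem:cross}
$|\tau-\log s^\ast|\le\log n+2$.
\end{lemma}
\pf Let $\lambda$ correspond to the crossing, and put $Q=\lambda\Phi$. Then $\lambda$ is supported by the vector with components $\log y_j+(Q_j-y_j)/y_j$ on $J$ and $\tau$ outside $J$. For $j\in J$, put $u_j=Q^\ast_j/y_j-1$ and $r_j=u_j-\log(1+u_j)$. By (\ref{eqn:mono}),
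\begin{align*}
\sum_{j\in J}\Big(\frac{Q_j-Q^\ast_j}{y_j}+r_j\Big)(Q_j-Q^\ast_j)+\sum_{j\notin J}(\tau-\log Q^\ast_j)(Q_j-Q^\ast_j)\le0.
\end{align*}
By (\ref{eqn:adm}) and (\ref{eqn:fourth}), $|u_j|\le1/2$. So the first sum is at least $-\sum_{j\in J}y_jr_j^2/4\ge-s^\ast$, by (\ref{eqn:log}) and (\ref{eqn:fourth}). The second is at least $(\tau-\log s^\ast)(e^\tau-s^\ast)-s^\ast\log n$. Thus $\xi=\tau-\log s^\ast$ satisfies $\xi(e^\xi-1)\le\log n+1$. Finally, $\xi(e^\xi-1)\ge|\xi|-1$ for all real $\xi$.\qed

\subsection{Search for the crossing}
Bisection alone is too slow, since $|\tau|$ is not bounded in terms of $m$ and $n$. We use two ways to find points of $\Gamma$.

A \emph{$t$-probe} minimizes $q+t\sigma$ for a given $t$. An \emph{$s$-probe} minimizes $q$ subject to $\sigma(\lambda)=s$, for a given $s\in[\min_i\sigma_i,\max_i\sigma_i]$. The vertices of this slice of $\bar\Delta^m$ have at most two nonzero components, so the $s$-probe is a Euclidean problem with at most $m^2$ points. A multiplier $t$ with $(t,s)\in\Gamma$ exists because the constraints are linear. It is found from the Kuhn-Tucker condition, which is a system of linear inequalities in the single unknown $t$. By (\ref{eqn:curve}), every probe tells us that $\tau$ lies between $t$ and $\log s$, where $\log0=-\infty$.

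\begin{lemma}\label{lem:search}
With $O(\Lambda)$ probes, we can find an interval of length at most $10$ that contains $\tau$.
\end{lemma}
\pf An $s$-probe at $\max_i\sigma_i>0$ gives a bounded interval containing $\tau$. After each further probe we intersect the intervals, and we stop as soon as the length is at most $10$. One round is as follows.
\begin{enumerate}
\item Make a $t$-probe at the midpoint. This at least halves the interval. Call the result $[a,b]$.
\item Make $s$-probes at $e^{a-1}$ and $e^{b+1}$, omitting any that is out of range. Call the result $[a_1,b_1]$.
\item Make a $t$-probe at $t_1=b_1-1$, obtaining $(t_1,s_1)$. Call the new left end $a_2$.
\item Make a $t$-probe at $t_2=a_2+1$, obtaining $(t_2,s_2)$.
\end{enumerate}
For the analysis, subtract $\tau$ from $t$ and divide $s$ by $e^\tau$, so that the crossing is at $(0,1)$.

\medskip
\noindent(I) \emph{Pieces of $\Gamma$.} For each $t$, a minimizer with minimal support $S$ uses affinely independent points in (\ref{eqn:q}). Otherwise the objective would be affine along a dependence, and a point could be removed. So this minimizer solves a nonsingular linear system determined by $S$, whose solution is affine in $t$. For each $S$, that solution satisfies the Kuhn-Tucker condition on an interval of values of $t$. Hence $\Gamma$ contains the graph of a nonincreasing function $s(t)$ on $\mathbb R$ with finitely many pieces $A-Bt$. All the $A$ and $B$ are simple over the point formed by the coefficients of $q$ and $\sigma$ and the numbers $\tau$, $e^\tau$.

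\medskip
\noindent(II) \emph{One round.} Consider a round that ends with length $W'>10$, and put $W=b-a$. We claim that there is a positive simple number $f$ with
\begin{align}\label{eqn:witness}
W'/4\le|\log f|\le3W.
\end{align}
By step 2 and (\ref{eqn:curve}), $|\log s(t)|\le W+1$ on $(a_1,b_1)$. This interval contains $(t_1,t_1+1)$ and $(t_2-1,t_2)$. Since the search did not stop in step 3 or 4,
\begin{align*}
\log s_1<t_2\le0\le t_1,\qquad W'\le|t_2|+\log s_2.
\end{align*}

\noindent{\bf Case 1:} $|t_2|\ge W'/2$. Then $s(t)\le s_1\le e^{-W'/2}$ on $(t_1,t_1+1)$. Some point $t$ of this unit interval therefore lies on a piece with $0\le B\le e^{-W'/2}$. If $B\ge e^{-3W}$, take $f=B$. Otherwise $0\le Bt\le We^{-3W}\le s(t)$. Then $e^{-W-1}\le A\le2e^{-W'/2}$, and we take $f=A$.

\medskip
\noindent{\bf Case 2:} $|t_2|<W'/2$. Then $e^{W'/2}\le s_2\le s(t)\le e^{W+1}$ on $(t_2-1,t_2)$. Some point $t$ of this unit interval lies on a piece with $0\le B\le e^{W+1}$, and $s(t)=A+B|t|$. If $B|t|\le s(t)/2$, take $f=A$. Otherwise $B\ge e^{W'/2}/(W'+2)\ge e^{W'/4}$, and we take $f=B$.

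\medskip
\noindent(III) \emph{Counting.} Let $\ell_k>2$ be the value $|\log f|$ for round $k$. The length is at least halved in step 1 of every round. So (\ref{eqn:witness}) gives $\ell_{k'}\le(3/8)\ell_k$ whenever $k'\ge k+5$. Each scale therefore contains at most five of the $\ell_k$, and at most $5\Lambda$ rounds end without stopping.\qed

\subsection{Projection algorithm for channel capacity (PC)}
Every state below is solved by PG, and every Euclidean problem by AE.
\begin{enumerate}
\item Solve the state $(\emptyset,100)$ from the guess $w=(100,\dots,100)$.
\item Save the current state $(J,\bar\mu)$ and its solution. Repeat lowering until a release is available or $\mu\le\bar\mu/R^6$. If a release is available, go to step 4.
\item For the saved state, find $\tilde\tau$ within $10$ of the crossing by Lemma \ref{lem:search}. Put $\mu'=R^3e^{\tilde\tau}$, and solve $(J,\mu')$ from the guess of Lemma \ref{lem:jump}. Repeat lowering until a release is available.
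\item Make a release. If $J=\{1,\dots,n\}$, output the solution. Otherwise return to step 2.
\end{enumerate}

\begin{theorem}\label{thm:global}
For every $\Phi$ and $h$, PC solves $\Pi(0)$ exactly. It uses $O(\Lambda n^{3/2}\log n)$ projections, $O(\Lambda n^{3/2}\log n)$ Euclidean problems with at most $m^2$ points each, and polynomially many further elementary operations.
\end{theorem}
\pf In step 1, the numbers $u_j\ge0$ sum to $1/100$, so the guess is good. The initial state is admissible. Lowering and release were justified above.

In step 3, (\ref{eqn:release}) gives $s^\ast\le\bar\mu/R^4$, so Lemmas \ref{lem:jump}--\ref{lem:search} apply to the saved state. We have $|\tilde\tau-\log s^\ast|\le\log n+12\le\log R$, and hence
\begin{align*}
R^2s^\ast\le\mu'\le R^4s^\ast\le\bar\mu.
\end{align*}
So $(J,\mu')$ is admissible and its guess is good. By (\ref{eqn:release}), a release is available at the latest when $\mu<\mu'/R^6$.

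Thus each of the $n$ releases is preceded by $O(\sqrt R\log R)=O(\sqrt n\log n)$ calls of PG, and by at most one search for the crossing. Theorem \ref{thm:local} and Lemma \ref{lem:search} give the bounds. After the last release, $\beta=0$.\qed

Theorems \ref{thm:euclid} and \ref{thm:global}, with $h_i=H(P^i)$, prove the Main Theorem. Theorem \ref{thm:global} does not depend on how the Euclidean problems are solved. So any exact algorithm for the barycentric coordinate of the center of the smallest enclosing circle may replace AE.

The capacity achieving inputs are the $\lambda\in\bar\Delta^m$ with $\lambda\Phi=Q^\ast$ that vanish wherever $D(P^i\|Q^\ast)<C$. Hence $m$ further linear programs find all the symbols that can have positive probability.

\subsection{Capacity constraint function}
\begin{theorem}
The maximum of the mutual information under one feasible constraint $\sum_i\lambda_ie_i\le E$, and a maximizer, can be calculated exactly with polynomially many projections, linear programs and elementary operations.
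\end{theorem}
\pf The feasible inputs form a polytope with at most $m^2$ vertices $\xi^k$, each having at most two nonzero components. Apply Theorems \ref{thm:euclid} and \ref{thm:global} to the rows $\xi^k\Phi$, with zero columns deleted, and to $h_k=\sum_i\xi^k_iH(P^i)$.\qed

\section{Reduction of linear feasibility to channel capacity}
We now show that linear programming is inherent in the problem. The construction uses paired output symbols, like the dummy outputs of \cite{nws}.

\begin{lemma}\label{lem:hull}
Given $X^1,\dots,X^m\in\mathbb R^d$, we can construct by polynomially many arithmetic operations a channel with positive entries and the following property. Any capacity achieving input tells us whether a convex combination of the $X^i$ vanishes, and gives one if so.
\end{lemma}
\pf Rescale the points so that all coordinates lie in $[-1/2,1/2]$. For $x\in\mathbb R^d$, put $\phi(x)=(1+x_1,1-x_1,\dots,1+x_d,1-x_d)$. The row of the input $(i,\pm)$ consists of $m+1$ blocks, divided by $2d(m+1)$. Block $0$ is $\phi(X^i)$, block $i$ is $\phi(0)$, and block $k\ne0,i$ is $\phi(\pm X^k)$.

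All rows are permutations of one vector, so a capacity achieving input maximizes the output entropy. If $\sum_i\lambda_iX^i=0$, the input with weights $\lambda_i/2$ on $(i,\pm)$ gives the uniform output, so $Q^\ast$ is uniform. Conversely, if $Q^\ast$ is uniform, block $0$ gives a vanishing convex combination.\qed

\begin{theorem}
Whether $\sum_kx_ka_k=b$, $x\ge0$, has a solution, where $a_k,b\in\mathbb R^d$, can be decided by at most $d$ calculations of a capacity achieving input and polynomially many arithmetic operations and comparisons.
\end{theorem}
\pf Let $\mathcal K$ be the cone generated by the $a_k$ and $-b$. The system has a solution if and only if $b\in\mathcal K\cap(-\mathcal K)$. We build this subspace, starting from $V=\{0\}$. Project the generators outside $V$ orthogonally onto $V^\perp$, and apply Lemma \ref{lem:hull}. If a convex combination vanishes, the generators occurring in it belong to $\mathcal K\cap(-\mathcal K)$, and we enlarge $V$ by their span. If none vanishes, or no generator is outside $V$, the projected cone contains no line, so $V=\mathcal K\cap(-\mathcal K)$. Each call either ends the process or increases $\dim V$.\qed

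\section{Conclusion}
With exact real operations and projections, channel capacity, smallest enclosing circle and linear programming reduce to one another in a number of steps polynomial in the dimensions. So the passage from Euclidean geometry to information geometry proposed in \cite{nws} holds for all exact algorithms and all channels. The same lemma on scales bounds the Euclidean search, the choice of input symbols, and the search for small output probabilities. Our exponents and constants are large, and we do not propose PC as a practical replacement for the Arimoto--Blahut iteration.

\section{Future works}
\begin{itemize}
\item[(1)] Obtain the corresponding theorem for the rate distortion function, which is not covered here.
\item[(2)] Determine the true worst-case number of rounds of PG.
\item[(3)] Extend the algorithm to classical-quantum channels.
\end{itemize}

\end{document}
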